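# A Hilbert space proof of local quadratic convergence of the SQP-method for optimal control of the two-dimensional instationary Navier-Stokes equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Wachsmuth's theorem on local quadratic $L^\infty$-convergence of the SQP-method for box-constrained control of the two-dimensional Navier-Stokes equations. As in that theorem, a second-order condition with strongly active sets is assumed, and the subproblems are restricted to an $L^\infty$-ball around the reference control. The quadratic estimate holds for the controls if state and adjoint are those associated with the current control. It holds for the whole triple if they are taken from the previous subproblem. The proof rests on one pointwise inequality and needs neither generalized equations nor $L^p$-theory. Uniqueness of the iterates is proved under coercivity on differences of admissible controls, the form in which the original proof uses the second-order condition. An example shows that coercivity on feasible directions alone does not give uniqueness.

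**Key words.** Optimal control, Navier-Stokes equations, box constraints, SQP-method, quadratic convergence

**AMS subject classifications.** Primary 49M37, Secondary 49K20

## 1. Introduction

This article concerns the problem

$$
\min J(y,u)=\frac{\alpha_T}{2}\int_\Omega|y(T)-y_T|^2\,dx+\frac12\int_Q\Big(\alpha_Q|y-y_Q|^2+\alpha_R|\operatorname{curl}y|^2+\gamma|u|^2\Big)dx\,dt, \tag{1.1}
$$

where the velocity $y$ solves

$$
\begin{aligned}
y_t-\nu\Delta y+(y\cdot\nabla)y+\nabla p&=u,\qquad \operatorname{div}y=0\quad\text{in }Q=\Omega\times(0,T),\\
y|_{\partial\Omega}&=0,\qquad y(0)=y_0,
\end{aligned} \tag{1.2}
$$

and the control belongs to

$$
U_{ad}=\{u\in L^2(Q)^2:\ u_{a,i}\le u_i\le u_{b,i}\text{ a.e., } i=1,2\}.
$$

The set $\Omega\subset\mathbb R^2$ is open, bounded and of class $C^3$. We assume $\nu,\gamma>0$, $\alpha_T,\alpha_Q,\alpha_R\ge0$, and $y_Q,u_a,u_b\in L^2(Q)^2$ with $u_a\le u_b$. The fields $y_0,y_T$ lie in the space $V$ of solenoidal $H^1_0$-fields.

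Our purpose is a simpler proof of Wachsmuth's theorem [16, Theorem 4.8]. It states that, near a control $\bar u$ satisfying a second-order sufficient condition, the localized SQP-method generates a unique sequence with

$$
\|u_{n+1}-\bar u\|_\infty\le c_s\|u_n-\bar u\|_\infty^2. \tag{1.3}
$$

The data in [16] are more regular than ours: $y_0,y_T\in W_0^{2-2/p,p}(\Omega)^2\subset V$ and $y_Q\in L^p(Q)^2$ for some $p>2$, and $u_a,u_b$ are bounded. Two points of the statement need care.

* The subproblem does not contain $u_n$, so (1.3) presupposes that the state $y_n$ and the adjoint $\lambda_n$ are tied to $u_n$. The theorem in [16] takes them to be associated with $u_n$, and we prove (1.3) for the solutions of the state and adjoint equations with control $u_n$. We also treat the iteration that takes them from the previous subproblem. There our one-step estimate concerns the triple $(y_n,u_n,\lambda_n)$, as does the abstract Newton theorem applied in [16].
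* The second-order condition is described in [16] as coercivity on a subspace, and it is applied to differences of admissible controls, see [16, (4.13)]. The displayed condition, however, covers only directions $u-\bar u$. We prove existence and quadratic convergence under this weaker form, and uniqueness under the form for differences. Under the weaker form alone, uniqueness is false (Proposition 5.1).

Convergence of SQP-methods with control constraints is usually derived from Robinson's strong regularity [12], see [7, 9, 14, 16]. Following Tröltzsch [14], the proof in [16] freezes the control on the strongly active set, establishes Lipschitz stability of perturbed problems in $L^\infty$, and then removes the freezing. The stability is obtained from an $L^p$-theory of the state, linearized and adjoint equations. The closest recent work is that of Casas and Mateos [3], who iterate on the control alone and assume a no-gap condition together with strict complementarity. Their proof passes through the same three stages.

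We use none of these stages. A solution of the subproblem exists by compactness, and we compare it directly with $\bar u$. The resulting pointwise inequality (4.6) gives the $L^2$-estimate, the $L^\infty$-estimate and the identification of the strongly active set. The data cancel from the error equations, so only the *error* of the adjoint has to be bounded in $L^\infty$. For this, Agmon's inequality and an explicit formula replace the $L^p$-theory.

Several of the underlying ideas are known. That Newton's method needs only solvable subproblems and an error bound at the reference point goes back to Bonnans [2]. See [4, 10] for this idea under the name of strong metric subregularity; [10] also discusses both forms of coercivity. Strongly active sets come from [6], and the splitting in Lemma 3.2 is the usual one in sufficiency proofs, cf. [15]. Pointwise optimality conditions are a standard means of improving $L^2$-estimates, cf. [3, 14].

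Section 2 states the estimates for the differential equations, and Section 3 treats the optimality conditions. The convergence theorem is proved in Section 4. Section 5 contains the counterexample, on which nothing else depends. The two linear lemmas of Section 2 are proved in Section 6.

## 2. Notations and preliminary results

We write $|\cdot|_q$ and $\|\cdot\|_q$ for the norms of $L^q(\Omega)^2$ and $L^q(Q)^2$. For $q=\infty$ the maximum over the components is taken. The $L^2$-scalar products are $(\cdot,\cdot)$ and $(\cdot,\cdot)_Q$, and $L^q(X)$ means $L^q(0,T;X)$.

Let $H$ be the $L^2$-closure of $V$, let $\Pi$ be the orthogonal projection onto $H$, and let $A=-\Pi\Delta$ be the Stokes operator. We use the following textbook facts [1, 5, 13]. The operator $A$ is self-adjoint and positive in $H$, with compact inverse and domain $D(A)=H^2(\Omega)^2\cap V$. On $V$ we have $|v|_V:=|\nabla v|_2=|\operatorname{curl}v|_2=|A^{1/2}v|_2$. On $D(A)$, Agmon's inequality holds:

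$$
|v|_\infty\le c\,|v|_2^{1/2}|Av|_2^{1/2}. \tag{2.1}
$$

The contraction semigroup $S(t)=e^{-\nu tA}$ satisfies $|AS(t)v|_2\le(\nu t)^{-1}|v|_2$. Hence

$$
|S(t)v|_\infty\le c\,t^{-1/2}|v|_2\qquad(v\in H,\ t>0). \tag{2.2}
$$

All states and adjoints will belong to

$$
Y=\{y\in L^2(D(A)):\ y_t\in L^2(H)\},\qquad \|y\|_Y=\|y\|_{L^\infty(V)}+\|Ay\|_2+\|y_t\|_2 .
$$

This space embeds continuously in $C([0,T];V)$ and compactly in $L^2(Q)^2$.

The nonlinearity, its derivative and the adjoint of the derivative are

$$
\begin{gathered}
B(y)=\Pi(y\cdot\nabla)y,\qquad B'(y)w=\Pi[(y\cdot\nabla)w+(w\cdot\nabla)y],\\
B'(y)^*w=\Pi[(\nabla y)^Tw-(y\cdot\nabla)w].
\end{gathered}
$$

By (2.1), $\|y\|_{L^4(L^\infty)}^4\le c\|y\|_{L^\infty(V)}^2\|Ay\|_2^2$. We estimate the undifferentiated factor in $L^4(L^\infty)$ and the gradient in $L^\infty(L^2)$, and obtain

$$
\|B'(y)w\|_{L^4(L^2)}+\|B'(y)^*w\|_{L^4(L^2)}\le c\,\|y\|_Y\|w\|_Y. \tag{2.3}
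$$

This also covers $B(y)=\frac12B'(y)y$. The same constant works on every subinterval of $(0,T)$.

**2.1. The state equation.** In this notation, (1.2) becomes

$$
y_t+\nu Ay+B(y)=\Pi u,\qquad y(0)=y_0. \tag{2.4}
$$

We need only the classical result on strong solutions in two dimensions, see [13, Chapter III, §3] or [5].

**Theorem 2.1.** *For $y_0\in V$ and $u\in L^2(Q)^2$, equation (2.4) has a unique solution $y(u)\in Y$. The map $u\mapsto y(u)$ is bounded on bounded sets.*

**2.2. The linearized system.** The next two lemmas are proved in Section 6. The first is well known, cf. [8].

**Lemma 2.2.** *Let $\|\hat y\|_Y\le R$, $f\in L^2(Q)^2$ and $v_0\in V$. Each of the problems*

$$
\begin{aligned}
w_t+\nu Aw+B'(\hat y)w&=\Pi f,& w(0)&=v_0,\\
-w_t+\nu Aw+B'(\hat y)^*w&=\Pi f,& w(T)&=v_0
\end{aligned}
$$

*has a unique solution in $Y$, and $\|w\|_Y\le c_R(\|f\|_2+|v_0|_V)$.*

Every error estimate below refers to the triangular system

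$$
\begin{aligned}
w_t+\nu Aw+B'(\hat y)w&=\Pi f,& w(0)&=0,\\
-\mu_t+\nu A\mu+B'(\hat y)^*\mu+B'(w)^*\hat\lambda&=\alpha_Qw+\alpha_RAw+\Pi g,& \mu(T)&=\alpha_Tw(T).
\end{aligned} \tag{2.5}
$$

**Lemma 2.3.** *Let $\|\hat y\|_Y,\|\hat\lambda\|_Y\le R$ and $f,g\in L^2(Q)^2$. Then (2.5) has a unique solution in $Y\times Y$, and*

$$
\|w\|_Y+\|\mu\|_Y\le c_R\big(\|f\|_2+\|g\|_2\big). \tag{2.6}
$$

*If $f,g\in L^4(L^2)$, then also*

$$
\|\mu\|_\infty\le c_R\big(\|f\|_{L^4(L^2)}+\|g\|_{L^4(L^2)}\big). \tag{2.7}
$$

## 3. Optimality conditions

**3.1. First-order conditions.** The adjoint $\lambda(u)\in Y$ associated with $u$ is the solution, provided by Lemma 2.2, of

$$
-\lambda_t+\nu A\lambda+B'(y)^*\lambda=\alpha_Q(y-\Pi y_Q)+\alpha_RAy,\qquad\lambda(T)=\alpha_T(y(T)-y_T), \tag{3.1}
$$

where $y=y(u)$. Weak solutions of (2.4), (3.1) and the linearized equation are unique, so our solutions coincide with those in [16].

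We fix $\bar u\in U_{ad}$ and put $\bar y=y(\bar u)$, $\bar\lambda=\lambda(\bar u)$ and $\xi=\gamma\bar u+\bar\lambda$. Throughout Sections 3 and 4 we assume the first-order condition

$$
(\xi,u-\bar u)_Q\ge0\qquad\forall u\in U_{ad}. \tag{3.2}
$$

Changing one component of $\bar u$ on an arbitrary measurable set shows that

$$
\xi_ih_i=|\xi_i||h_i|\quad\text{a.e., for all }h\in U_{ad}-\bar u,\ i=1,2. \tag{3.3}
$$

**Lemma 3.1.** *There is $\kappa\ge1$ such that $\|u-\bar u\|_\infty\le1$ implies*

$$
\|y(u)-\bar y\|_Y+\|\lambda(u)-\bar\lambda\|_Y\le\kappa\|u-\bar u\|_\infty .
$$

*Proof.* By Theorem 2.1 and Lemma 2.2, the midpoints $\hat y=\frac12(y(u)+\bar y)$ and $\hat\lambda=\frac12(\lambda(u)+\bar\lambda)$ are uniformly bounded in $Y$. The nonlinear terms in (2.4) and (3.1) are quadratic in $(y,\lambda)$. Hence $(y(u)-\bar y,\lambda(u)-\bar\lambda)$ solves (2.5) at these midpoints with $f=u-\bar u$ and $g=0$. Apply (2.6). ∎

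**3.2. Second-order conditions.** Given $\hat y,\hat\lambda\in Y$ and $h\in L^2(Q)^2$, let $(w,\mu)$ solve (2.5) with $f=h$ and $g=0$. Define

$$
\hat Kh=\mu,\qquad \hat q(h)=\gamma\|h\|_2^2+(\hat Kh,h)_Q .
$$

The operator $\hat K$ is compact on $L^2(Q)^2$ by (2.6). If $w'$ belongs to a second direction $h'$, integration by parts gives

$$
(\hat Kh,h')_Q=\alpha_T(w(T),w'(T))+\alpha_Q(w,w')_Q+\alpha_R(\operatorname{curl}w,\operatorname{curl}w')_Q-(B'(w)w',\hat\lambda)_Q. \tag{3.4}
$$

Thus $\hat K$ is symmetric, and $\hat q(h)$ is the second derivative $\mathcal L_{vv}[(w,h)]^2$ of the Lagrangian in [16, (3.6)]. At $(\bar y,\bar\lambda)$ we write $\bar K$ and $\bar q$.

Put $d=\hat y-\bar y$ and $\eta=\hat\lambda-\bar\lambda$. If $e=\|d\|_Y+\|\eta\|_Y\le1$, then

$$
|\hat q(h)-\bar q(h)|\le c\,e\,\|h\|_2^2. \tag{3.5}
$$

Indeed, let $(\bar w,\bar\mu)$ be the pair defining $\bar Kh$. Then $(w-\bar w,\mu-\bar\mu)$ solves (2.5) with $f=-B'(d)\bar w$ and $g=-B'(d)^*\bar\mu-B'(\bar w)^*\eta$. So (3.5) follows from (2.3) and (2.6).

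For $\varepsilon>0$, the strongly active sets are $Q_{\varepsilon,i}=\{|\xi_i|>\varepsilon\}$. Let $Z_\varepsilon$ be the subspace of all $h\in L^2(Q)^2$ with $h_i=0$ on $Q_{\varepsilon,i}$ for $i=1,2$. The condition displayed in [16] is

**(SSC)** *For some $\varepsilon,\delta>0$, we have $\bar q(h)\ge\delta\|h\|_2^2$ for all $h\in Z_\varepsilon\cap(U_{ad}-\bar u)$.*

For uniqueness we use

**(SSC′)** *For some $\varepsilon,\delta>0$, we have $\bar q(h-h')\ge\delta\|h-h'\|_2^2$ for all $h,h'\in Z_\varepsilon\cap(U_{ad}-\bar u)$.*

Coercivity on the subspace $Z_\varepsilon$ implies (SSC′), which implies (SSC) with the same constants. The proofs of Theorems 4.3 and 4.6 in [16] use the form (SSC′).

For $\rho>0$, let $U_{ad}^\rho=\{u\in U_{ad}:\|u-\bar u\|_\infty\le\rho\}$.

**Lemma 3.2.** *Assume (SSC). Put $M=\gamma+\|\bar K\|$ and $\rho_0=\varepsilon/(M+2M^2/\delta+\delta/2)$. Then*

$$
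(\xi,h)_Q+\bar q(h)\ge\tfrac\delta2\|h\|_2^2\qquad\forall h\in U_{ad}^{\rho_0}-\bar u .
$$

*Proof.* Split $h=h^0+h^1$ orthogonally, where $h^1_i$ equals $h_i$ on $Q_{\varepsilon,i}$ and vanishes elsewhere. Condition (SSC) applies to $h^0$, so

$$
\bar q(h)\ge\delta\|h^0\|_2^2-2M\|h^0\|_2\|h^1\|_2-M\|h^1\|_2^2\ge\tfrac\delta2\|h^0\|_2^2-\big(M+\tfrac{2M^2}\delta\big)\|h^1\|_2^2 .
$$

By (3.3) and $|h_i|\le\rho_0$, we have $(\xi,h)_Q\ge(\varepsilon/\rho_0)\|h^1\|_2^2$. Add the two inequalities. ∎

## 4. SQP-method

Given $y_n,\lambda_n\in Y$, the localized subproblem of [16] is

$$
\min\ J(y,u)-(B(y-y_n),\lambda_n)_Q \tag{$P^n$}
$$

subject to $u\in U_{ad}^\rho$ and

$$
y_t+\nu Ay+B(y_n)+B'(y_n)(y-y_n)=\Pi u,\qquad y(0)=y_0. \tag{4.1}
$$

Its adjoint equation is

$$
\begin{aligned}
-\lambda_t+\nu A\lambda+B'(y_n)^*\lambda+B'(y-y_n)^*\lambda_n&=\alpha_Q(y-\Pi y_Q)+\alpha_RAy,\\
\lambda(T)&=\alpha_T(y(T)-y_T).
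\end{aligned} \tag{4.2}
$$

By Lemma 2.2, each $u$ determines $y,\lambda\in Y$. Integration by parts shows that the objective of $(P^n)$, as a function of $u$, has the $L^2$-gradient $\gamma u+\lambda$.

The method starts from $u_1\in U^\rho_{ad}$, $y_1=y(u_1)$ and $\lambda_1=\lambda(u_1)$. It takes a solution of $(P^n)$ as $u_{n+1}$ and continues with one of two updates:

* **(A)** $y_{n+1}=y(u_{n+1})$ and $\lambda_{n+1}=\lambda(u_{n+1})$.
* **(B)** $y_{n+1}$ and $\lambda_{n+1}$ solve (4.1) and (4.2) with $u=u_{n+1}$.

**4.1. The error equations.** Put

$$
d=y_n-\bar y,\qquad\eta=\lambda_n-\bar\lambda,\qquad e_n=\|d\|_Y+\|\eta\|_Y,
$$

and suppose $e_n\le1$. The constants $c$ below do not depend on $y_n$, $\lambda_n$ or $\rho$. We write $K_n,q_n$ for $\hat K,\hat q$ at $(y_n,\lambda_n)$.

Let $u=\bar u+h$, and let $y=\bar y+w$ and $\lambda=\bar\lambda+\mu$ solve (4.1) and (4.2). Subtract the equations for $\bar y$ and $\bar\lambda$, using

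$$
\begin{aligned}
B(\bar y)&=B(y_n)-B'(y_n)d+B(d),\\
B'(\bar y)^*\bar\lambda&=B'(y_n)^*\bar\lambda-B'(d)^*\lambda_n+B'(d)^*\eta .
\end{aligned}
$$

We find that $(w,\mu)$ solves (2.5) with

$$
(\hat y,\hat\lambda)=(y_n,\lambda_n),\qquad f=h+B(d),\qquad g=B'(d)^*\eta. \tag{4.3}
$$

By (2.3), the terms $B(d)$ and $B'(d)^*\eta$ have norm at most $ce_n^2$ in $L^4(L^2)$. If $r$ denotes the value of $\mu$ for $h=0$, then linearity and (2.6) give

$$
\mu=K_nh+r,\qquad\|r\|_2\le ce_n^2. \tag{4.4}
$$

The gradient $\gamma u+\lambda$ equals $\xi+\gamma h+\mu$. Up to an additive constant, the objective of $(P^n)$ is therefore

$$
F(h)=(\xi+r,h)_Q+\tfrac12q_n(h). \tag{4.5}
$$

**4.2. Analysis of one step.**

**Proposition 4.1.** *Assume (SSC). There are $e_*,C>0$ such that $(P^n)$ is solvable whenever $0<\rho\le\rho_0$ and $e_n\le e_*$. Every solution $u$, with $y,\lambda$ given by (4.1) and (4.2), satisfies $u-\bar u\in Z_\varepsilon$ and*

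$$
\|u-\bar u\|_\infty+\|y-\bar y\|_Y+\|\lambda-\bar\lambda\|_Y\le Ce_n^2 .
$$

*If (SSC′) holds with the same $\varepsilon,\delta$, the solution is unique.*

*Proof.* **Step 1: Existence.** The set $U_{ad}^\rho$ is nonempty, convex, closed and bounded in $L^2(Q)^2$. Since $K_n$ is compact, $F$ is weakly sequentially lower semicontinuous. Hence a minimizer exists.

**Step 2: The pointwise inequality.** Let $\bar u+h$ be any minimizer. Replacing $h_i$ by $(1-s)h_i$ on a measurable set, with $0<s<1$, preserves feasibility. Differentiating at $s=0$ gives $(\xi_i+\gamma h_i+\mu_i)h_i\le0$ a.e. By (3.3), this reads

$$
|\xi_i||h_i|+\gamma h_i^2\le-\mu_ih_i\qquad\text{a.e. in }Q,\ i=1,2. \tag{4.6}
$$

**Step 3: The $L^2$-estimate.** Integrate (4.6), sum over $i$, and insert (4.4). This gives $(\xi,h)_Q+q_n(h)\le-(r,h)_Q$. By Lemma 3.2 and (3.5),

$$
\big(\tfrac\delta2-ce_n\big)\|h\|_2^2\le ce_n^2\|h\|_2 .
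$$

For small $e_*$ we obtain $\|h\|_2\le ce_n^2$. Then (4.3) and (2.6) yield $\|w\|_Y+\|\mu\|_Y\le ce_n^2$.

**Step 4: The $L^\infty$-estimate.** By (4.6), $\gamma|h_i|\le|\mu_i|$ a.e. Hence $\|h\|_{L^4(L^2)}\le c\|\mu\|_Y\le ce_n^2$. Now (4.3) and (2.7) give

$$
\gamma\|h\|_\infty\le\|\mu\|_\infty\le ce_n^2 .
$$

Decrease $e_*$ so that the right-hand side is at most $\varepsilon$. Wherever $h_i\ne0$, (4.6) implies $|\xi_i|\le|\mu_i|\le\varepsilon$. Thus $h\in Z_\varepsilon$.

**Step 5: Uniqueness.** Let $\bar u+h$ and $\bar u+h'$ be minimizers. Both $h$ and $h'$ lie in $Z_\varepsilon$, so (SSC′) and (3.5) give

$$
0\ge F(h)+F(h')-2F\big(\tfrac{h+h'}2\big)=\tfrac14q_n(h-h')\ge\tfrac14(\delta-ce_n)\|h-h'\|_2^2 .
$$

For small $e_*$ this forces $h=h'$. ∎

**4.3. Local convergence.** With $\kappa$ from Lemma 3.1, we measure the error of the triple by

$$
E_n=\max\Big\{\|u_n-\bar u\|_\infty,\ \kappa^{-1}\big(\|y_n-\bar y\|_Y+\|\lambda_n-\bar\lambda\|_Y\big)\Big\}.
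$$

**Theorem 4.2.** *Let the data be as in Section 1, and let $\bar u\in U_{ad}$ satisfy (3.2) and (SSC). There are $\rho_s,c_s>0$ with $c_s\rho_s\le\frac12$ such that, for every $\rho\in(0,\rho_s]$ and every $u_1\in U_{ad}^\rho$, all subproblems are solvable with either update. For every choice of their solutions, $u_n\in U_{ad}^\rho$ and the following estimates hold for all $n\ge1$.*

*(i) With update (A),*

$$
\|u_{n+1}-\bar u\|_\infty\le c_s\|u_n-\bar u\|_\infty^2 .
$$

*(ii) With either update,*

$$
E_{n+1}\le c_sE_n^2,\qquad \|u_n-\bar u\|_\infty\le c_s^{-1}\big(c_s\|u_1-\bar u\|_\infty\big)^{2^{n-1}} .
$$

*If (SSC′) holds, $\rho_s$ can be chosen so that, in addition, each update generates a uniquely determined sequence $(y_n,u_n,\lambda_n)$.*

*Proof.* If (SSC′) holds, use its constants $\varepsilon,\delta$. Set

$$
c_s=C\kappa^2,\qquad\rho_s=\min\{1,\ \rho_0,\ e_*/\kappa,\ 1/(2c_s)\}.
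$$

By Lemma 3.1, $E_n=\|u_n-\bar u\|_\infty$ whenever $u_n\in U_{ad}^\rho$, $y_n=y(u_n)$ and $\lambda_n=\lambda(u_n)$. This is the case for $n=1$, and for all $n$ under (A). In particular, $E_1\le\rho$.

Suppose $E_n\le\rho$. Then $e_n\le\kappa E_n\le e_*$, and Proposition 4.1 applies. It yields $E_{n+1}\le Ce_n^2$, by the preceding identity under (A), and because $\kappa\ge1$ under (B). Hence

$$
E_{n+1}\le c_sE_n^2\le\tfrac12E_n\le\rho .
$$

Induction proves solvability, (i) and (ii). Uniqueness at each step is part of Proposition 4.1. ∎

## 5. An example of non-uniqueness

We show that (SSC′) cannot be replaced by (SSC) in the uniqueness statement, even for the data admitted in [16]. The idea is to construct a subproblem with a reflection symmetry but no symmetric solution.

**Proposition 5.1.** *There is a problem (1.1) with $y_0=y_T=0$, smooth $y_Q$ and bounded $u_a,u_b$, and a control $\bar u$ satisfying (3.2) and (SSC), with the following property. For every $\rho>0$ there is $u_1\in U_{ad}^\rho$ such that $(P^1)$, formed with $y(u_1)$ and $\lambda(u_1)$, has at least two solutions.*

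*Proof.* Let $\Omega$ be the unit disc, $\nu=\gamma=1$ and $\alpha_T=\alpha_R=0$. The reflection $(\sigma v)(x_1,x_2)=(v_1,-v_2)(x_1,-x_2)$ commutes with $\Pi$, $A$ and $B$. Call $v$ *even* if $\sigma v=v$, and *odd* if $\sigma v=-v$.

**Step 1: Eigenfunctions.** Let $j_1,j_2$ be the first positive zeros of the Bessel functions $J_1,J_2$. By [11, Section 4], the lowest eigenvalues of $A$ are $\Lambda_1=j_1^2<\Lambda_2=\Lambda_3=j_2^2<\Lambda_4$. The first three eigenfunctions are $\phi_k=(-\partial_2\psi_k,\partial_1\psi_k)$, where

$$
\psi_1=J_0(j_1|x|),\qquad(\psi_2,\psi_3)=\Big(\frac{J_1(j_2|x|)}{|x|}-J_1(j_2)\Big)(x_1,x_2).
$$

The fields $\phi_1,\phi_2$ are odd, and $\phi_3$ is even. Both components of $\phi_3$ are analytic and nontrivial, hence nonzero a.e. The circular flow $\phi_1$ has $B(\phi_1)=0$. From $\Delta\psi_1=-\Lambda_1\psi_1$, $\Delta\psi_3=-\Lambda_2(\psi_3+J_1(j_2)x_2)$ and $J_1(j_2)\ne0$ we get

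$$
\begin{aligned}
\operatorname{curl}B'(\phi_1)\phi_2&=j_1|x|^{-1}J_1(j_1|x|)\,(\Delta+\Lambda_1)\psi_3\not\equiv0,\\
\operatorname{curl}B(\phi_3)&=-\Lambda_2J_1(j_2)\,\partial_1\psi_3\not\equiv0 .
\end{aligned}
$$

So $B'(\phi_1)\phi_2$ and $B(\phi_3)$ are nonzero even fields. The quadratic form $v\mapsto(B(v),\phi_3)$ has derivative $-B(\phi_3)$ at $v=\phi_3$. It therefore does not vanish identically on the even fields of $V$.

Normalize the $\phi_k$ in $H$ and put $Q_1=\Omega\times(0,1)$. Let $a_k=c_ke^{\Lambda_kt}\phi_k$ on $Q_1$ and $a_k=0$ elsewhere, with $c_k>0$ chosen so that $a_1,a_2,a_3$ are orthonormal. After changing the sign of $\phi_3$ if necessary, density gives even solenoidal fields $\Psi,D\in C_c^\infty(\Omega)^2$ with

$$
(B'(\phi_1)\phi_2,\Psi)=\tfrac32c_1c_2,\qquad(B(D),\phi_3)<0 .
$$

**Step 2: The problem.** Fix $0\le\theta\in C_c^\infty(0,1)$ with integral one. Let $\chi=(0,0)$ on $Q_1$ and $\chi=(1,1)$ elsewhere, so that $\Pi\chi=0$. For large $N$ put $T=N+2$, $\alpha_Q=1/N$ and

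$$
\bar\lambda=\theta(t-N)e^{(\Lambda_1+\Lambda_2)t}\Psi,\qquad y_Q=N(\bar\lambda_t+\Delta\bar\lambda),\qquad\bar u=(1+\|\bar\lambda\|_\infty)\chi .
$$

Then $y(\bar u)=0$ and $\lambda(\bar u)=\bar\lambda$. Moreover, $\xi=0$ on $Q_1$ and $\xi_i\ge1$ elsewhere.

If $h$ is supported in $Q_1$, its linearized state satisfies $\|w\|_2\le\Lambda_1^{-1}\|h\|_2$ and, for $t\ge2$,

$$
w(t)=\sum_{k=1}^3c_k^{-1}e^{-\Lambda_kt}(h,a_k)_Q\,\phi_k+O(e^{-\Lambda_4t}\|h\|_2)\quad\text{in }V.
$$

Insert this in (3.4). Since $B(\phi_1)=0$ and $B'(\phi_1)\phi_3$ is odd, we obtain, uniformly in such $h$ as $N\to\infty$,

$$
\bar q(h)=q_\infty(h)+o(1)\|h\|_2^2,\qquad q_\infty(h):=\|h\|_2^2-3(h,a_1)_Q(h,a_2)_Q. \tag{5.1}
$$

Let $\mathcal C$ be the $\sigma$-invariant cone of all $h$ supported in $Q_1$ with $h_ia_{3,i}\ge0$ for $i=1,2$. For $h\in\mathcal C$ we have $(h,\sigma h)_Q\ge0$, so the odd part of $h$ has squared norm at most $\frac12\|h\|_2^2$. As $a_1,a_2$ are odd, Bessel's inequality gives $q_\infty(h)\ge\frac14\|h\|_2^2$ on $\mathcal C$.

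Take $\varepsilon=\frac12$ and $\delta=\frac18$. The formula for $\rho_0$ in Lemma 3.2 does not involve the bounds, so we may define the box

$$
U_{ad}=\{\bar u+h:\ \|h\|_\infty\le\rho_0,\ \ h_i(a_3+\chi)_i\ge0\text{ a.e., }i=1,2\}.
$$

Then (3.2) holds, and (SSC) holds for large $N$. It suffices to consider $\rho\le\rho_0$.

**Step 3: The starting point.** Put $d_0=\theta((t-N-1)/\beta)D$, with $\beta\in(0,1)$ to be fixed. For small $\tau>0$, the control

$$
u_1=\bar u+\sqrt\tau\,\chi+\tau(\partial_td_0-\Delta d_0)+\tau^2(d_0\cdot\nabla)d_0
$$

lies in $U_{ad}^\rho$ and has the state $y_1=\tau d_0$. Both $d_0$ and the function $w$ given by (4.3) with $h=0$ vanish for $t\le N+1$, hence on the support of $\bar\lambda$. For fixed $N$, Lemma 2.2 and (2.3) therefore give the expansions in $Y$

$$
\lambda_1-\bar\lambda=\alpha_Q\tau\eta_0+O(\tau^2),\qquad w=\tau^2w_0+O(\tau^3),\qquad r=\alpha_Q\tau^2r_0+O(\tau^3).
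$$

Here $\eta_0(T)=w_0(0)=r_0(T)=0$ and

$$
(-\partial_t+A)\eta_0=d_0,\qquad(\partial_t+A)w_0=B(d_0),\qquad(-\partial_t+A)r_0=w_0+B'(d_0)^*\eta_0 .
$$

For $t\le N+1$ we have $r_0(t)=S(N+1-t)m$, where $m=r_0(N+1)$ is even and independent of $N$. Testing with $\phi_3$ gives

$$
(m,\phi_3)=\beta\,(B(D),\phi_3)\int_0^1\theta^2\,dt\int_0^1e^{-2\Lambda_2t}\,dt+O(\beta^2).
$$

The leading term comes from $w_0$. The term $(\eta_0,B'(d_0)\phi_3)$ contributes $O(\beta^2)$, because $|\eta_0(t)|_2\le\beta|D|_2$ and $d_0$ is supported in a time interval of length $\beta$. Fix $\beta$ so that $(m,\phi_3)<0$.

From now on, $o(1)$ refers to letting first $\tau\to0$ and then $N\to\infty$. Since $m$ is orthogonal to $\phi_1$ and $\phi_2$,

$$
r=-s\,(a_3+o(1))\ \text{ in }L^2(Q_1)^2,\qquad s:=\alpha_Q\tau^2c_3^{-1}e^{-\Lambda_2(N+1)}|(m,\phi_3)|. \tag{5.2}
$$

**Step 4: No solution is symmetric.** For small $\tau$, Proposition 4.1 shows that $(P^1)$ has solutions $\bar u+h$, all with $h\in\mathcal C$. These $h$ are thus exactly the minimizers of $F$ on $\{h\in\mathcal C:\|h\|_\infty\le\rho\}$. This problem is $\sigma$-invariant, because $y_1,\lambda_1,r$ are even and $\xi=0$ on $Q_1$. By (3.5), (5.1) and (5.2), uniformly for $v\in\mathcal C$,

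$$
s^{-2}F(sv)=\tfrac12q_\infty(v)-(a_3,v)_Q+o(1)(1+\|v\|_2^2).
$$

For even $v$ we have $q_\infty(v)=\|v\|_2^2$, so this value is at least $-\frac12+o(1)$.

On the other hand, $q_\infty(a_1+a_2)=-1$. For $l>0$, let $k_i=(a_1+a_2)_i/l$ where $|(a_1+a_2)_i|\le l|a_{3,i}|$, and $k_i=0$ elsewhere. Then $k$ is odd, and $lk\to a_1+a_2$ in $L^2$ as $l\to\infty$. Fix $l$, independently of $N$ and $\tau$, such that $q_\infty(k)<0$. The field $v=a_3+k$ is bounded and lies in $\mathcal C$. So $sv$ is feasible for small $\tau$, and

$$
s^{-2}F(sv)=-\tfrac12+\tfrac12q_\infty(k)+o(1).
$$

Fix $N$ large, independently of $\rho$, and then take $\tau$ small. No minimizer $h$ is even, so $\bar u+h$ and $\bar u+\sigma h$ are distinct solutions. ∎

## 6. Proofs

It remains to prove the two linear lemmas. For $f\in L^2(H)$ and $v_0\in V$, expansion in eigenfunctions of $A$ shows that the Stokes problem $w_t+\nu Aw=f$, $w(0)=v_0$, has a unique solution in $Y$, and

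$$
w(t)=S(t)v_0+\int_0^tS(t-s)f(s)\,ds,\qquad\|w\|_Y\le c\,(\|f\|_2+|v_0|_V). \tag{6.1}
$$

The estimate follows by testing with $Aw$. Its constant does not depend on the length of the time interval.

**6.1. Proof of Lemma 2.2.** On a subinterval $I$, map $w$ to the Stokes solution with right-hand side $\Pi f-B'(\hat y)w$ and a prescribed initial value in $V$. By (6.1), Hölder's inequality in time and (2.3), this affine map has Lipschitz constant at most $cR|I|^{1/4}$ in the $Y$-norm over $I$. Divide $(0,T)$ into finitely many intervals with $cR|I|^{1/4}\le\frac12$, and apply the contraction principle on each in turn. This gives existence, uniqueness and the estimate. After reversing time, the same argument applies with $B'(\hat y)^*$. ∎

**6.2. Proof of Lemma 2.3.** Apply Lemma 2.2 first to $w$ and then to $\mu$. Together with (2.3), this gives unique solvability and (2.6).

For (2.7), write the system as

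$$
w_t+\nu Aw=\tilde f,\qquad-\mu_t+\nu A\mu=\alpha_RAw+\tilde g,
$$

where $\tilde f=\Pi f-B'(\hat y)w$ and $\tilde g=\Pi g+\alpha_Qw-B'(\hat y)^*\mu-B'(w)^*\hat\lambda$. By (2.3) and (2.6),

$$
\|\tilde f\|_{L^4(L^2)}+\|\tilde g\|_{L^4(L^2)}\le c_R\big(\|f\|_{L^4(L^2)}+\|g\|_{L^4(L^2)}\big). \tag{6.2}
$$

Insert $w(\tau)=\int_0^\tau S(\tau-s)\tilde f(s)\,ds$ into

$$
\mu(t)=\alpha_TS(T-t)w(T)+\int_t^TS(\tau-t)\big(\alpha_RAw(\tau)+\tilde g(\tau)\big)\,d\tau .
$$

On an eigenspace of $A$ with eigenvalue $\Lambda$, exchange the integrations and use

$$
\int_{\max(s,t)}^T\Lambda e^{-\nu\Lambda(2\tau-t-s)}\,d\tau=\frac1{2\nu}\Big(e^{-\nu\Lambda|t-s|}-e^{-\nu\Lambda(2T-t-s)}\Big).
$$

This removes the unbounded operator $A$ and yields the identity in $H$

$$
\mu(t)=\int_0^T\Big[\frac{\alpha_R}{2\nu}S(|t-s|)+\Big(\alpha_T-\frac{\alpha_R}{2\nu}\Big)S(2T-t-s)\Big]\tilde f(s)\,ds+\int_t^TS(s-t)\tilde g(s)\,ds .
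$$

Since $2T-t-s\ge|t-s|$, estimate (2.2) gives

$$
|\mu(t)|_\infty\le c\int_0^T|t-s|^{-1/2}\big(|\tilde f(s)|_2+|\tilde g(s)|_2\big)\,ds .
$$

The kernel is bounded in $L^{4/3}(0,T)$, uniformly in $t$. Hölder's inequality and (6.2) now prove (2.7). ∎
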